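\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\ee}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp truncation thresholds for Bernstein lifts\\ in stochastic advertising models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giordano and Yurchenko-Tytarenko compute the optimal control of a Volterra advertising model by replacing the kernel with its Bernstein polynomial of degree $n$, lifting the dynamics to a Hilbert space, and truncating an exponential series at order $M$. We ask how large $M$ must be in terms of $n$, for a fixed horizon and a positive forgetting rate. Every ratio $M/n$ above $2e$ suffices for every continuous kernel. For a H\"older kernel, the constant $2e$ can be lowered if and only if the kernel has a bounded holomorphic extension to a small sector with vertex at the origin. For the kernels $t^he^{-\lambda t}$, with $\lambda\ge0$ and non-integer $h>0$, the threshold is $M=en-(e+o(1))\sqrt{(1+2h)n\log n}$, and the computed control passes from blow-up to convergence within $O(\log^2n)$ terms. For these kernels we also show that the rescaled large eigenvalues of the lifted generator converge to the Szeg\H{o} curve.
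\end{abstract}

\textbf{Keywords:} \textit{Volterra Ornstein-Uhlenbeck process, Markovian lift, Bernstein polynomials, finite differences, Szeg\H{o} curve, optimal advertising}

\textbf{MSC 2020:} 60H20, 41A10, 30C15, 65R20, 90B60

\section{Introduction}

In the advertising model of Nerlove and Arrow \cite{NA}, spending builds up a stock of goodwill which is then gradually forgotten. Spending acts with a lag, so later models added memory, either through delays \cite{GMS} or through a Volterra kernel. Giordano and Yurchenko-Tytarenko \cite{GY} take the second route and study the problem
\begin{equation}\label{eq:problem}
\begin{cases}
X^u(t)=X(0)+\int_0^tK(t-s)\big(\alpha u(s)-\beta X^u(s)\big)ds+\sigma\int_0^tK(t-s)dW(s),\\
J(u):=\E\left[-\int_0^Ta_1u^2(s)ds+a_2X^u(T)\right]\to\max,
\end{cases}
\end{equation}
over adapted square integrable $u$. Throughout, $T,\alpha,\beta,\sigma,a_1,a_2$ are fixed positive numbers, $K$ is real and continuous, and $c_0:=\alpha a_2/(2a_1)$.

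In \cite{GY} the optimal control $\hat u$ is computed in two steps. First, $K$ is replaced with its Bernstein polynomial $K_n(t)=\sum_{k=0}^n\kappa_{n,k}t^k$, and the dynamics is lifted to $L^2(\R)$ by the method of \cite{CT}. With
\[
(\calA f)(x)=f(x+1),\qquad \nu=\mathbf 1_{[0,1]},\qquad g_n=\sum_{k=0}^nk!\,\kappa_{n,k}\mathbf 1_{[-k,-k+1]},\qquad \bar\calA_n=\calA-\beta\langle g_n,\cdot\rangle\nu,
\]
the optimal control for $K_n$ is $\hat u_n(t)=c_0\langle g_n,e^{(T-t)\bar\calA_n}\nu\rangle$. Second, the exponential series is truncated, so the control that is actually computed is
\begin{equation}\label{eq:unM}
\hat u_{n,M}(t)=c_0\sum_{m=0}^M\frac{(T-t)^m}{m!}\langle g_n,\bar\calA_n^m\nu\rangle .
\end{equation}

The two steps are analysed separately in \cite{GY}. The estimate for the second one \cite[Section 3.3]{GY} holds on $[0,T]$ for fixed $n$ and $M\ge T\|\bar\calA_n\|$. For the fractional and gamma kernels simulated there, this norm grows faster than exponentially in $n$ (see Example \ref{ex:source}). A computation has to choose both parameters, which raises the question: \emph{how large must $M$ be, as $n\to\infty$, for $\hat u_{n,M}$ to converge to $\hat u$?} We prove the following.
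\begin{itemize}
\item For every continuous kernel, $M=2en+\log(1/\varepsilon)+O(1)$ makes the truncation error at most $\varepsilon$ (Theorem \ref{th:upper}). For $h$-H\"older kernels, $2en$ improves to $2e\big(n-\sqrt{(1+2h)n\log n}\big)+O(\sqrt{n/\log n})$. For $0<h<1$, both main terms are attained by a Weierstrass function along a subsequence (Example \ref{ex:W}).
\item For a H\"older kernel, some ratio $M/n$ below $2e$ suffices if and only if $K$ extends to a bounded holomorphic function on a small sector with vertex $0$ (Theorem \ref{th:dichotomy}). Infinite differentiability is not enough.
\item For $K(t)=t^he^{-\lambda t}$, with $\lambda\ge0$ and non-integer $h>0$, the critical ratio is $e$. Up to $\log^2n$ terms, the threshold is $eT$ times the spectral radius of $\bar\calA_n$, whose asymptotics we find (Theorem \ref{th:gamma}). The eigenvalues responsible for it accumulate, after rescaling, on the Szeg\H{o} curve (Theorem \ref{th:szego}).
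\end{itemize}
All of this concerns exact arithmetic. The constants $e$ and $2e$ do not depend on $\beta>0$, although for $\beta=0$ the series terminates at $M=n$.

The error made by replacing the kernel has been studied extensively. See \cite{AMP} for linear-quadratic control, \cite{DY} for Bernstein approximations, and \cite{CKP,Ham} for recent results. We know of no earlier study of the joint limit in \eqref{eq:unM}. It is well known that norm bounds may overestimate the work needed for the exponential of a non-normal matrix \cite{MV,AH}. Here we identify the quantity that replaces the norm and prove matching lower bounds.

Several classical ideas enter the proofs. The behaviour of Bernstein polynomials of analytic functions goes back to Kantorovich and Bernstein, see \cite[Chapter 4]{Lor}. The asymptotics of high differences of $t^h$ can be found in \cite{FS}, and the curve and measure in Theorem \ref{th:szego} are those of Szeg\H{o} \cite{Sz}. Closest to our analyticity criterion is a theorem of Beurling \cite{Beu}, which followed work of Neuberger \cite{Neu}: a continuous function is analytic if its $k$th differences are $O(\theta^k)$ with $\theta<2$, uniformly over all base points and steps. The lift only sees differences with base point $0$ and steps $T/n$, so high frequencies are aliased to lower ones. Proposition \ref{prop:analytic} shows that, for H\"older functions, this countable family still forces analyticity in a sector.

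Section \ref{sec:upper} reduces the problem to a generating function and gives the upper bounds. Section \ref{sec:dichotomy} characterizes the kernels that need the ratio $2e$. Section \ref{sec:exact} computes exact thresholds and the limiting spectrum, and Section \ref{sec:examples} contains examples.

\section{Truncation of the Bernstein lift}\label{sec:upper}

\subsection{Preliminaries}

Put $b:=\beta T$ and, for $0\le k\le n$,
\[
d_{n,k}:=\sum_{j=0}^k(-1)^{k-j}\binom kjK\Big(\frac{jT}n\Big),\qquad \omega_{n,k}:=\prod_{j=0}^{k-1}\Big(1-\frac jn\Big)\le 2e^{-k^2/(2n)}.
\]
Then $\kappa_{n,k}=T^{-k}\binom nkd_{n,k}$, so that $\langle g_n,\calA^k\nu\rangle=(n/T)^k\omega_{n,k}d_{n,k}$. Define
\[
D_n(w):=\sum_{k=0}^n\omega_{n,k}d_{n,k}w^k,\qquad P_n(w):=1+\frac bn\,wD_n(w),
\]
\[
r_{n,m}:=T^m\langle g_n,\bar\calA_n^m\nu\rangle,\qquad p_{n,M}(t):=\sum_{m=0}^Mr_{n,m}\frac{t^m}{m!}.
\]
Thus $\hat u_{n,M}(T-Tt)=c_0p_{n,M}(t)$ for $t\in[0,1]$. Let $\varrho_n$ be $T$ times the spectral radius of $\bar\calA_n$.

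\begin{remark}
The letters $c,C$ denote positive constants, independent of $n$ and $M$, whose values may change. We write $\|\cdot\|_\infty$ for the supremum norm, taken over $[0,T]$ for kernels and controls and over $[0,1]$ otherwise. For a polynomial $p$ of degree at most $M$ we use the inequalities of the Markov brothers and of Nikolskii (see \cite{BE}) in the form
\begin{equation}\label{eq:markov}
\|p^{(m)}\|_\infty\le\frac{(2M^2)^m}{m!}\|p\|_\infty,\qquad \|p\|_\infty\le(M+1)\|p\|_{L^2([0,1])}.
\end{equation}
\end{remark}

\begin{lemma}\label{lem:basic}
Let $K\in C([0,T])$.
\begin{itemize}
\item[1)] We have $\|\hat u_n-\hat u\|_\infty\le C\|K_n-K\|_\infty\to0$, and $J(\hat u)-J(u)=a_1\E\int_0^T(u-\hat u)^2ds$.
\item[2)] Near $w=0$,
\begin{equation}\label{eq:gf}
\sum_{m\ge0}r_{n,m}\Big(\frac wn\Big)^m=\frac{D_n(w)}{P_n(w)},\qquad \frac1{P_n(w)}=1-b\sum_{m\ge1}r_{n,m-1}\Big(\frac wn\Big)^m .
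\end{equation}
\item[3)] A complex number $s$ with $|s|>1$ is in the spectrum of $\bar\calA_n$ if and only if $P_n(n/(Ts))=0$. It is then an eigenvalue.
\item[4)] If $\omega_{n,k}|d_{n,k}|\le B\theta^k$ for all $k$, then $|r_{n,m}|\le B(\theta n+bB)^m$ for all $m$.
\item[5)] If $|r_{n,m}|\le B\Lambda^m$ for all $m$, then $\|\hat u_{n,M}-\hat u_n\|_\infty\le c_0Be^{e\Lambda-M}$ for all $M$.
\end{itemize}
\end{lemma}

\begin{proof}
1) Let $R$ solve $R+\beta K*R=K$. Up to a constant, $\E X^u(T)$ equals $\alpha\int_0^TR(T-s)\E u(s)ds$. Completing the square gives $\hat u=c_0R(T-\cdot)$ and the formula for $J$. By Duhamel's formula, $\langle g_n,e^{t\bar\calA_n}\nu\rangle$ solves the equation for $R$ with $K_n$ in place of $K$. Gronwall's inequality gives the estimate.

2) and 3) Since $\|\calA\|=1$, for $|z|<1$ we can write
\[
I-z\bar\calA_n=(I-z\calA)\big(I+\beta z\langle g_n,\cdot\rangle(I-z\calA)^{-1}\nu\big).
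\]
For $z=Tw/n$ we have $\langle g_n,(I-z\calA)^{-1}\nu\rangle=D_n(w)$. The second factor is a rank one perturbation of the identity which multiplies $(I-z\calA)^{-1}\nu$ by $P_n(w)$. Both items follow.

4) With $G(z)=B/(1-\theta nz)$, the series $\sum r_{n,m}z^m$ is dominated coefficientwise by $G/(1-bzG)=B/(1-(\theta n+bB)z)$.

5) We have $\sum_{m>M}\Lambda^m/m!\le e^{-M}\sum_m(e\Lambda)^m/m!$.
\end{proof}

\subsection{A linear number of terms is enough}

\begin{theorem}\label{th:upper}
1. If $K\in C([0,T])$, then for all $n\ge1$ and $M\ge0$,
\[
\|\hat u_{n,M}-\hat u_n\|_\infty\le c_0\|K\|_\infty\exp\big(2en+e\beta T\|K\|_\infty-M\big).
\]
2. If $K$ is $h$-H\"older, $0<h\le1$, then for large $n$ and all $M$,
\[
\|\hat u_{n,M}-\hat u_n\|_\infty\le\exp\Big(2e\big(n-\sqrt{(1+2h)n\log n}\,\big)+C\sqrt{n/\log n}-M\Big).
\]
\end{theorem}

\begin{proof}
1. Use $|d_{n,k}|\le2^k\|K\|_\infty$ and items 4) and 5) of Lemma \ref{lem:basic}.

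2. Now $|d_{n,k}|\le C2^kn^{-h}$ for $k\ge1$. For $0\le x\le\sqrt n$ and $|w|\le\frac12e^{x/\sqrt n}$,
\[
|D_n(w)|\le C+Cn^{-h}\sum_{k\ge1}e^{-k^2/(2n)+kx/\sqrt n}\le C+Cn^{1/2-h}e^{x^2/2}.
\]
Take $x^2=(1+2h)\log n-C_1$ with $C_1$ large. Then $|D_n|\le Cn$ and $|P_n-1|\le1/2$ on this disc. Cauchy's estimate in \eqref{eq:gf} gives $|r_{n,m}|\le Cn\Lambda^m$, where
\[
\Lambda=2ne^{-x/\sqrt n}=2n-2\sqrt{(1+2h)n\log n}+O(\sqrt{n/\log n}).
\]
Item 5) of Lemma \ref{lem:basic} completes the proof.
\end{proof}

\begin{definition}
The \emph{critical ratio} of $K$ is
\[
\Theta(K):=\inf\Big\{c>0:\ \sup_{M\ge cn}\|\hat u_{n,M}-\hat u\|_\infty\to0\ \text{ as }n\to\infty\Big\}.
\]
\end{definition}

By Theorem \ref{th:upper}, $\Theta(K)\le2e$ for every continuous kernel.

\section{The critical ratio for H\"older kernels}\label{sec:dichotomy}

We call $K$ \emph{sectorial} if, for some $\delta>0$, its restriction to $(0,\delta)$ extends to a bounded holomorphic function on $\{0<|z|<\delta,\ |\arg z|<\delta\}$. We first show that the numbers $d_{n,k}$ detect this property, and then relate them to the algorithm.

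\subsection{Analyticity from differences at the origin}

\begin{proposition}\label{prop:analytic}
Let $K$ be $h$-H\"older, $0<h\le1$. Suppose that for some $\theta\in(0,2)$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:diff}
|d_{n,k}|\le Cn\theta^k,\qquad n\ge1,\quad 0\le k\le\delta n.
\end{equation}
Then $K$ is sectorial.
\end{proposition}

The hypothesis says that, near the origin, the samples of $K$ on the $n$th grid contain almost no frequencies close to $n/2$. Averaging over $n$ removes the aliases of moderate order, and H\"older continuity lets us absorb the others.

\begin{proof}
Rescale so that $T=1$. Write $\ee(x)=e^{2\pi ix}$ and $\eta=(2-\theta)/(8\pi)$. Let $Q\ge2$ be an integer to be fixed in Step 3, let $0<\tau\le\min\{\delta/10,1/(16Q)\}$, and let $p\ge4$ be an integer. Constants in this proof do not depend on $Q$, $\tau$ or $p$.

We use an Ehrenpreis cutoff (see \cite[Section 1.4]{Hor}). Let $\chi$ be the convolution of $\mathbf 1_{[3\tau/2,7\tau/2]}$ with $p$ copies of the uniform density on $[-\frac\tau{2p},\frac\tau{2p}]$. It is supported in $[\tau,4\tau]$ and equals $1$ on $[2\tau,3\tau]$. Regard $\chi$ and $\phi:=K\chi$ as $1$-periodic functions. The Fourier coefficients of $\chi$ satisfy $|\widehat\chi(\mu)|\le\min\{1,|\mu|^{-1}(p/(\tau|\mu|))^p\}$.

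\emph{Step 1: the sampled coefficients.} We claim that for integers $\mu$ with $|\mu/n-1/2|\le\eta$,
\begin{equation}\label{eq:sampled}
\Big|\frac1n\sum_{j=0}^{n-1}\phi\Big(\frac jn\Big)\ee\Big(-\frac{\mu j}n\Big)\Big|\le Cn\Big(\frac{Cp}{\tau n}\Big)^p.
\end{equation}
If $z=\ee(-x)$ and $|x-1/2|\le2\eta$, then $|1+z|\le(2-\theta)/2$. For $k\le\delta n$, \eqref{eq:diff} therefore gives
\[
2^{-k}\Big|\sum_j\binom kjz^jK\Big(\frac jn\Big)\Big|=2^{-k}\Big|\sum_l\binom kl(1+z)^{k-l}z^ld_{n,l}\Big|\le Cn\Big(\frac{2+\theta}4\Big)^k.
\]
Put
\[
\varpi_j:=\sum_{\tau n\le k\le10\tau n}2^{-k-1}\binom kj,\qquad \Phi(x):=\frac1n\sum_{j=0}^{n-1}\varpi_jK\Big(\frac jn\Big)\ee(-jx).
\]
Summing over $k$, we get $|\Phi(x)|\le Ce^{-c\tau n}$ for $|x-1/2|\le2\eta$. The number $2^{-k-1}\binom kj$ is the probability that the $(j+1)$st head of a fair coin occurs at toss $k+1$. Hence $0\le\varpi_j\le1$ and $|\Phi|\le C$ everywhere. By Hoeffding's inequality, $1-\varpi_j\le Ce^{-c\tau n}$ for $\tau n\le j\le4\tau n$. The average in \eqref{eq:sampled} thus equals
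\[
\sum_{\mu'\in\mathbb Z}\widehat\chi(\mu')\,\Phi\Big(\frac{\mu-\mu'}n\Big)+O(e^{-c\tau n}).
\]
The terms with $|\mu'|\le\eta n$ contribute at most $Cne^{-c\tau n}$, and the others at most $C(p/(\eta\tau n))^p$. Since $e^{-y}\le(p/y)^p$ for $y>0$, this proves \eqref{eq:sampled}.

\emph{Step 2: removing the aliases.} Let $a=\sqrt{1+\eta}$. Fix a smooth function $0\le\Psi\le1$ with compact support in $(1,a^2)$ such that $\sum_{j\in\mathbb Z}\Psi(x/a^j)=1$ for $x>0$. For $\Omega\ge1$ put
\[
\psi_\Omega(x):=\sum_\mu\Psi(\mu/\Omega)\ee(\mu x),\qquad U(\Omega):=\|\psi_\Omega*\phi\|_\infty,
\]
where the convolution is periodic. Poisson summation gives $|\psi_\Omega(x)|\le C\Omega(1+\Omega|x|)^{-3}$ for $|x|\le1/2$. As $\psi_\Omega$ has mean zero and $\phi$ is H\"older,
\begin{equation}\label{eq:apriori}
U(\Omega)\le C,\qquad \sup_{\Omega\ge1}\Omega^hU(\Omega)<\infty .
\end{equation}

Let $\Omega\ge p/\eta$ and let $n$ be an integer in $[2\Omega,2(1+\eta)\Omega]$. Let $V=\sum_{|l|<2Q}v_l\ee(l\,\cdot)$ be the de la Vall\'ee Poussin kernel, so that $0\le v_l\le1$, $v_l=1$ for $|l|\le Q$, and $\int_0^1|V|\le3$. Define
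\[
S_nf(x):=\frac1n\sum_{j=0}^{n-1}f\Big(\frac jn\Big)\psi_\Omega\Big(x-\frac jn\Big),\qquad S_n'f:=\psi_\Omega*\big(f\,V(n\,\cdot)\big).
\]
Since $\frac1n\sum_j|\psi_\Omega(x-j/n)|\le C$ for all $x$, both operators are bounded by $C$ in the supremum norm. For a trigonometric polynomial $f$, the $\mu$th coefficients of $S_nf$ and $S_n'f$ are
\[
\Psi(\mu/\Omega)\sum_l\widehat f(\mu-ln)\qquad\text{and}\qquad\Psi(\mu/\Omega)\sum_lv_l\widehat f(\mu-ln).
\]
They agree if $f$ has degree at most $Q\Omega$. This applies to $f=\phi-2\Re\sum_{a^j>Q\Omega/a^2}\psi_{a^j}*\phi$. Every frequency of $\psi_\Omega$ satisfies $|\mu/n-1/2|\le\eta$, so \eqref{eq:sampled} bounds $S_n\phi$. Consequently,
\begin{equation}\label{eq:recursion}
\|S_n'\phi\|_\infty\le C\Omega^2\Big(\frac{Cp}{\tau\Omega}\Big)^p+C\sum_{a^j>Q\Omega/a^2}U(a^j).
\end{equation}

Now choose $n$ at random, as $\lceil2\Omega\rceil$ plus the sum of $p$ independent variables uniform on $\{0,\dots,L-1\}$, where $L=\lfloor\eta\Omega/p\rfloor$. This stays in the allowed range, and $|\E\,\ee(nx)|\le(2L|x|)^{-p}$ for $0<|x|\le1/2$. If $t\in[\tau,4\tau]$ and $|l|<2Q$, then $|l|\tau\le|lt|\le1/2$. On the support of $\phi$ we therefore have
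\[
|\E V(nt)-1|\le\sum_{l\ne0}(2L|l|\tau)^{-p}\le C\Big(\frac{Cp}{\tau\Omega}\Big)^p .
\]
Averaging $S_n'\phi$ over $n$ shows that \eqref{eq:recursion} also holds with $U(\Omega)$ on the left.

\emph{Step 3: absorption.} The quantity $B(\Omega):=\sup_{y\ge\Omega}y^hU(y)$ is finite by \eqref{eq:apriori}. Since $p>2+h$ and $Q>a^2$, Step 2 gives
\[
B(\Omega)\le C\Omega^{2+h}\Big(\frac{Cp}{\tau\Omega}\Big)^p+CQ^{-h}B(\Omega),\qquad\Omega\ge p/\eta .
\]
Fix $Q$ so that $CQ^{-h}\le1/2$. Then $U(\Omega)\le C\Omega^2(Cp/(\tau\Omega))^p$ for $\Omega\ge p/\eta$. By \eqref{eq:apriori}, the same holds for all $\Omega\ge1$. Hence $|\widehat\phi(\mu)|\le C\mu^2(Cp/(\tau|\mu|))^p$ for $\mu\ne0$, and so $\phi\in C^{p-4}$ with $\|\phi^{(p-4)}\|_\infty\le(Cp/\tau)^p$.

Taking $\tau=2t/5$ and $p=j+4$, we obtain, for all $t$ in a fixed interval $(0,t_0)$,
\[
|K^{(j)}(t)|\le C^{j+1}j!\,t^{-j-4},\qquad j\ge0 .
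\]
Thus $K$ extends holomorphically to the union of the discs $|z-t|<ct$, and is bounded by $Ct^{-4}$ on each of them. On the real diameter of such a disc, $|K-K(0)|\le Ct^h$. If $c'$ is small, the diameter has harmonic measure at least $4/(4+h)$ in either half-disc, seen from any point with $|z-t|<c't$. The two-constants theorem gives $|K(z)-K(0)|\le C$ at these points, and they cover a sector.
\end{proof}

\subsection{Kernels with critical ratio $2e$}

\begin{theorem}\label{th:dichotomy}
Let $K$ be $h$-H\"older for some $h\in(0,1]$. The following are equivalent:
\begin{itemize}
\item[(a)] $\Theta(K)<2e$;
\item[(b)] for some $0<c_1<c_2<2e$, we have $\max_{c_1n\le M\le c_2n}\|\hat u_{n,M}\|_\infty\le e^{o(n)}$;
\item[(c)] $\limsup_{n\to\infty}\varrho_n/n<2$;
\item[(d)] $K$ is sectorial.
\end{itemize}
In particular, if $K$ is not sectorial, then $\Theta(K)=2e$, and for every choice of $0<c_1<c_2<2e$ the maximum in (b) grows exponentially along a subsequence.
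\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take $\Theta(K)<c_1<c_2<2e$.

(b)$\Rightarrow$(c). Suppose that (c) fails. By Lemma \ref{lem:basic}, along a subsequence $P_n$ has a zero $w_n$ with $|w_n|\le1/2+o(1)$. Write
\[
\frac1{P_n(w_nz)}=\sum_{j\ge0}q_jz^j,\qquad \frac{P_n(w_nz)}{1-z}=\sum_{k=0}^ns_kz^k .
\]
Multiplying the two series gives
\begin{equation}\label{eq:one}
\sum_ks_kq_{m-k}=1,\qquad m\ge0 .
\end{equation}
Since $P_n(w_n)=0$, the number $-s_k$ is the sum of the coefficients of $P_n(w_nz)$ of degree greater than $k$. Hence $|s_k|\le e^{o(n)-k^2/(2n)}$.

By \eqref{eq:gf} and item 4) of Lemma \ref{lem:basic}, $|q_j|\le e^{o(n)}$ for $j\le c_2n$. For $c_1n+2\le j\le c_2n$ we can do better. In this range (b) gives
\[
\frac{|r_{n,j-1}|}{(j-1)!}=|p_{n,j-1}(1)-p_{n,j-2}(1)|\le e^{o(n)},\qquad\text{so}\qquad |q_j|\le e^{o(n)}\frac{j!}{(2n)^j}\le e^{o(n)}\Big(\frac{c_2}{2e}\Big)^{c_1n}.
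\]
Take $m=\lfloor c_2n\rfloor$ in \eqref{eq:one}. In each term, either $m-k\ge c_1n+2$ and $q_{m-k}$ is exponentially small, or $k\ge(c_2-c_1)n-3$ and $s_k$ is exponentially small. The sum tends to zero, which is a contradiction.

(c)$\Rightarrow$(d). There are $1/2<\rho_2<\rho_1\le1$ such that, for large $n$, $P_n$ has no zero in $|w|\le\rho_1$. There $|P_n|\le e^{Cn}$ and $P_n(0)=1$, so the Borel--Carath\'eodory inequality gives $|\log P_n|\le Cn$ for $|w|\le\rho_2$. For $|w|\le1/2$ we have $|P_n-1|\le Cn^{-1}\sum_k\omega_{n,k}\le Cn^{-1/2}$. By the three circles theorem,
\[
|\log P_n(w)|\le C(n^{-1/2})^{2/3}n^{1/3}=C\qquad\text{for }|w|=\rho_3:=2^{-2/3}\rho_2^{1/3}>\tfrac12 .
\]
Since $b>0$, Cauchy's estimate gives $\omega_{n,k}|d_{n,k}|\le Cn\rho_3^{-k}$. For $k\le\delta n$ we have $\omega_{n,k}\ge(1-\delta)^k$. So \eqref{eq:diff} holds with $\theta=1/(\rho_3(1-\delta))$, which is less than $2$ for small $\delta$. Proposition \ref{prop:analytic} applies.

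(d)$\Rightarrow$(a). There are $\delta,\eta\in(0,1/2)$ such that the functions $f(x)=K(xkT/n)$, $1\le k\le\delta n$, are holomorphic and uniformly bounded on $|x-1/2|\le\eta$. Let $\varepsilon\in(0,1)$ and $l=\lceil\varepsilon k\rceil$. Subtract from $f$ its Taylor polynomial of degree $l-1$ at $1/2$; this does not change the $k$th difference. The remainder is at most $C2^{-l}$ for $|x-1/2|\le\eta/2$, and at most $C\eta^{-l}$ on $[0,1]$. Hoeffding's inequality yields
\[
2^{-k}|d_{n,k}|\le C2^{-\varepsilon k}+C\eta^{-\varepsilon k}e^{-\eta^2k/2},
\]
which decays exponentially in $k$ if $\varepsilon$ is small. For $k>\delta n$ we have $\omega_{n,k}|d_{n,k}|\le C(2e^{-\delta/2})^k$. Thus $\omega_{n,k}|d_{n,k}|\le C\theta^k$ for all $k$, with some $\theta<2$. By Lemma \ref{lem:basic}, $\Theta(K)\le e\theta$.
\end{proof}

\section{Exact thresholds}\label{sec:exact}

\subsection{Kernels with regularly alternating differences}

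Let $n\to\infty$ through an infinite set of integers. We assume that there are $\theta\in(0,2]$, $h>0$ and real numbers $\gamma_n$ with $|\gamma_n|=n^{-h+o(1)}$ such that
\begin{equation}\label{eq:H}
\begin{gathered}
\max_{1\le k\le n}\theta^{-k}|d_{n,k}|\le n^{-h+o(1)},\\
d_{n,k}=(-\theta)^k\gamma_n(1+o(1))\quad\text{uniformly for }\sqrt n\le k\le\sqrt n\log n .
\end{gathered}
\end{equation}
Define $x_n>0$ by
\[
x_n^2=\log\frac{\theta^2n}{2\pi b^2\gamma_n^2}=(1+2h+o(1))\log n .
\]

\begin{theorem}\label{th:exact}
Let $K\in C([0,T])$ satisfy \eqref{eq:H}. Then, for large $n$ in the given set:
\begin{itemize}
\item[1)] $\varrho_n=\theta(n-x_n\sqrt n)+o(\sqrt{n/\log n})$;
\item[2)] $\|\hat u_{n,M}-\hat u_n\|_\infty\le c_0n^2e^{e\varrho_n-M}$ for all $M$;
\item[3)] uniformly for $n^{2/3}\le M\le e\varrho_n-\log^2n$,
\[
\log\|\hat u_{n,M}\|_\infty=M\log\frac{e\varrho_n}M+O(\log^{3/2}n),
\]
and the main term is at least $\frac12\log^2n$.
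\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the smallest zeros of $P_n$.} Parametrize an annulus by
\[
w=-\theta^{-1}e^{x/\sqrt n},\qquad x=x_n+\xi/x_n,\qquad|\Re\xi|\le4,\quad|\Im\xi|\le\pi x_n\sqrt n .
\]
By the definition of $x_n$,
\[
P_n(w)=1-\operatorname{sgn}(\gamma_n)\frac{e^{-x_n^2/2}}{\sqrt{2\pi n}}\sum_{k=0}^n\omega_{n,k}\frac{d_{n,k}}{(-\theta)^k\gamma_n}e^{(k+1)x/\sqrt n}.
\]
The term $k=0$ contributes $O(1/n)$. The range $1\le k<\sqrt n$ contributes at most $n^{o(1)}e^{-x_n^2/2}$, and the range $k>\sqrt n\log n$ at most $n^Ce^{-(\log n)^2/4}$. In the remaining range $\omega_{n,k}=e^{-(k+1)^2/(2n)}(1+o(1))$, and the moduli of the terms contribute $O(1)$ in total. At the cost of an error $o(1)$ in $P_n$, we can therefore replace the sum with
\[
\sum_{k\in\mathbb Z}e^{-k^2/(2n)+kx/\sqrt n}=\sqrt{2\pi n}\sum_{l\in\mathbb Z}e^{(x+2\pi il\sqrt n)^2/2}.
\]
The terms with $l\ne0$ are exponentially small in $n$. Uniformly on the annulus,
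\begin{equation}\label{eq:local}
P_n(w)=1-\operatorname{sgn}(\gamma_n)\exp\Big(\xi+\frac{\xi^2}{2x_n^2}\Big)+o(1).
\end{equation}
For fixed $\varepsilon\in(0,4)$ and large $n$, this gives $|P_n-1|<1$ on the circle $\Re\xi=-\varepsilon$, hence also inside it. By Hurwitz's theorem there is a zero with $\xi=o(1)$ or $\xi=i\pi+o(1)$. So the zeros of least modulus have $\Re\xi=o(1)$. By Lemma \ref{lem:basic}, $\varrho_n=\theta n\exp(-(x_n+o(1/x_n))/\sqrt n)$, which is item 1).

\emph{Step 2: expansion in eigenvalues.} For $|\Im\xi|\ge4x_n$, \eqref{eq:local} gives $|P_n-1|\le1/2$. If we translate $\xi$ by $iy_n$ with $|y_n|\le4x_n$, every subsequential limit of \eqref{eq:local} has the form $1-\gamma e^\xi$ with $e^{-8}\le|\gamma|\le1$. The zeros of such a function are $2\pi$ apart, and its derivative there is $-1$. Hurwitz's theorem and compactness now give the following for large $n$. There are $O(x_n)$ zeros with $\Re\xi\le3$. They are at least $1$ apart in the variable $\xi$, and $dP_n/d\xi=-1+o(1)$ at each of them. For $|\Re\xi|\le2$, we have $|P_n|\ge c\min\{1,\text{distance from $\xi$ to the zeros}\}$.

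We can thus choose a circle $\Re\xi=\xi_n\in[1,2]$ on which $|P_n|\ge c/x_n$. Write its radius as $n/\tilde\varrho$. Let $w_1,\dots,w_N$ be the zeros inside it and $z_j=n/w_j$, ordered so that $|z_1|=\varrho_n$. Then
\begin{equation}\label{eq:gap}
N=O(\sqrt{\log n}),\qquad|z_j|\le\varrho_n\le2n,\qquad|z_j-z_l|\ge1\ \ (j\ne l),\qquad\tilde\varrho\le\varrho_ne^{-1/(2x_n\sqrt n)}.
\end{equation}
The residue theorem, applied to the second formula in \eqref{eq:gf}, gives
\begin{equation}\label{eq:modes}
r_{n,m}=\sum_{j=1}^NA_jz_j^m+O(nx_n\tilde\varrho^{\,m}),\qquad A_j=\frac{z_j}{b\,w_jP_n'(w_j)},
\end{equation}
uniformly in $m$. Since $wP_n'(w)=x_n\sqrt n\,dP_n/d\xi$, each $|A_j|$ is of exact order $\sqrt n/x_n$. In particular $|r_{n,m}|\le n^2\varrho_n^m$, which proves item 2).

\emph{Step 3: excluding cancellation.} Let $M$ be as in item 3) and put $Y=\varrho_n^M/M!$. By Stirling's formula, $\log Y=M\log(e\varrho_n/M)+O(\log n)$. The main term is concave in $M$ and at least $\frac12\log^2n$ at both ends of the range, hence throughout. Since $6>2e$, Theorem \ref{th:upper} gives $\|p_{n,6n}\|_\infty\le C$.

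If $M\le\varrho_n$, we sum the bounds on the coefficients of $p_{n,M}$. Otherwise we do so for $p_{n,6n}-p_{n,M}$. In both cases $\|p_{n,M}\|_\infty\le Cn^3Y$.

For the lower bound, let $E_M(z)=\sum_{m\le M}z^m/m!$. Put $\iota=0$ if $M\le\tilde\varrho$ and $\iota=1$ otherwise, and define
\[
f(t):=\sum_{j=1}^NA_j\big(E_M(z_jt)-\iota E_{6n}(z_jt)\big).
\]
Every degree $m$ occurring in $p_{n,M}-\iota p_{n,6n}$ satisfies $\tilde\varrho^{\,m}/m!\le\tilde\varrho^{\,M}/M!$. By \eqref{eq:gap}, \eqref{eq:modes} and $M\ge n^{2/3}$,
\begin{equation}\label{eq:f}
\|f\|_\infty\le\|p_{n,M}\|_\infty+C+Ye^{-n^{1/7}}.
\end{equation}
Write $\partial=d/dt$. Since $(\partial-z)E_M(zt)=-z^{M+1}t^M/M!$, we have
\[
\prod_{j=1}^N(\partial-z_j)f=-H_M(\partial)\frac{t^M}{M!}+\iota H_{6n}(\partial)\frac{t^{6n}}{(6n)!},\qquad H_M(z):=\sum_{j=1}^NA_jz_j^{M+1}\prod_{l\ne j}(z-z_l).
\]
The term containing $\iota$ is at most $n^{CN}(2e/6)^{6n}\le1$ on $[0,1]$. Markov's inequality \eqref{eq:markov} gives
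\[
\|H_M(\partial)t^M\|_\infty\le M!\,n^{CN}(\|f\|_\infty+1).
\]
The polynomial on the left contains only the monomials $t^{M-l}$, $0\le l<N$. The operator $\prod_{l'\ne l}(t\partial-M+l')$ annihilates all but the $l$th one, and multiplies that one by a nonzero integer. By \eqref{eq:markov} again, every coefficient of $H_M$, and hence $H_M(z_1)$, is bounded by $M!\,n^{CN}(\|f\|_\infty+1)$. On the other hand, \eqref{eq:gap} shows that
\[
|H_M(z_1)|=|A_1|\varrho_n^{M+1}\prod_{l\ne1}|z_1-z_l|\ge\varrho_n^M .
\]
So $Y\le n^{CN}(\|f\|_\infty+1)$, where $n^{CN}=\exp(O(\log^{3/2}n))$. Together with \eqref{eq:f}, this yields $\|p_{n,M}\|_\infty\ge Y\exp(-C\log^{3/2}n)$.
\end{proof}

\subsection{Fractional and gamma kernels}

For the rest of this section,
\begin{equation}\label{eq:gammakernel}
K(t)=t^he^{-\lambda t},\qquad\lambda\ge0,\quad h>0,\quad h\notin\mathbb N .
\end{equation}

\begin{lemma}\label{lem:differences}
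For every $\varepsilon\in(0,1)$ there is $y_0>0$ such that, uniformly for large $n$ and $0\le k\le n$,
\begin{equation}\label{eq:integral}
(-1)^kd_{n,k}=\frac{(T/n)^h}{\Gamma(-h)}\Big(\int_{y_0}^\infty v(y)^k\,\frac{dy}{y^{1+h}}+O(\varepsilon^k)\Big),\qquad v(y):=1-e^{-y-\lambda T/n}.
\end{equation}
Consequently $|d_{n,k}|\le Cn^{-h}$ and, as $k\to\infty$, uniformly in $n\ge k$,
\begin{equation}\label{eq:logasym}
(-1)^kd_{n,k}=-\frac{1+o(1)}{\Gamma(1-h)}\Big(\frac T{n\log k}\Big)^h .
\end{equation}
\end{lemma}

\begin{proof}
Put $s=\lambda T/n$ and $f_k(y)=(1-e^{-y})^k$. The Cauchy--Saalsch\"utz formula
\[
\Gamma(-h)j^h=\int_0^\infty\Big(e^{-jy}-\sum_{0\le l<h}\frac{(-jy)^l}{l!}\Big)\frac{dy}{y^{1+h}}
\]
gives
\[
(-1)^kd_{n,k}=\frac{(T/n)^h}{\Gamma(-h)}\int_0^\infty\Big(f_k(s+y)-\sum_{0\le l<h}f_k^{(l)}(s)\frac{y^l}{l!}\Big)\frac{dy}{y^{1+h}} .
\]
Choose $y_0$ with $e^{3y_0}-1\le\varepsilon$, and let $n$ be so large that $s\le y_0$. By Cauchy's estimate, the derivatives of $f_k$ of order at most $\lceil h\rceil$ are $O(\varepsilon^k)$ on $[0,2y_0]$. This bounds both the integral over $(0,y_0)$ and the subtracted terms on $(y_0,\infty)$, and proves \eqref{eq:integral}.

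Next, $1-ke^{-y}\le v(y)^k\le\exp(-cke^{-y})$. Splitting at $y=\log k\pm\sqrt{\log k}$ shows that the integral in \eqref{eq:integral} is $(1+o(1))h^{-1}(\log k)^{-h}$. Finally, $h\Gamma(-h)=-\Gamma(1-h)$.
\end{proof}

\begin{theorem}\label{th:gamma}
Let $K$ be given by \eqref{eq:gammakernel} and put $M_n^*:=e\varrho_n$. Then $\Theta(K)=e$ and
\[
M_n^*=en-e\sqrt{n\log\frac{\Gamma(1-h)^2\,n^{1+2h}(\log n)^{2h}}{2\pi\,4^h\beta^2T^{2+2h}}}+o\Big(\sqrt{\frac n{\log n}}\Big).
\]
Moreover, there is a constant $M_0$ such that, as $n\to\infty$,
\[
\sup_{M\ge M_n^*+\log^2n}\|\hat u_{n,M}-\hat u\|_\infty\to0,\qquad\max_{M_0\le M\le M_n^*-\log^2n}J(\hat u_{n,M})\to-\infty .
\]
If $M/n\to c\in(0,e)$, then $\|\hat u_{n,M}\|_\infty^{1/n}\to(e/c)^c$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:differences}, \eqref{eq:H} holds along all integers with $\theta=1$ and $\gamma_n=-(2T/(n\log n))^h/\Gamma(1-h)$. Theorem \ref{th:exact} gives every claim except the one about $J$. By item 1) of Lemma \ref{lem:basic} and \eqref{eq:markov}, that claim follows if $\|p_{n,M}\|_\infty\ge n^2$ throughout the stated range. For $M\ge n^{2/3}$ this is again Theorem \ref{th:exact}.

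Let $M_0\le M\le n^{2/3}$ and $m=\min\{M,\lfloor n^{2/5}\rfloor\}$. The coefficients of $D_n$ are bounded by $B=Cn^{-h}$. The majorant used in Lemma \ref{lem:basic}, applied to $D_n/P_n-D_n$, gives
\[
|n^{-m}r_{n,m}-\omega_{n,m}d_{n,m}|\le B\big((1+bB/n)^m-1\big)=O(n^{-h-3/5}).
\]
Here $\omega_{n,m}\to1$. By \eqref{eq:logasym}, $|r_{n,m}|\ge n^{m-h-1}$ if $M_0$ and $n$ are large. Since $r_{n,m}=p_{n,M}^{(m)}(0)$ and $M^2/m\le2n^{14/15}$, \eqref{eq:markov} yields
\[
\|p_{n,M}\|_\infty\ge|r_{n,m}|\Big(\frac m{2eM^2}\Big)^m\ge n^{-h-1}\Big(\frac{n^{1/15}}{4e}\Big)^m .
\]
This exceeds $n^2$ for large $n$, provided that $M_0>15(h+3)$.
\end{proof}

\subsection{The spectrum of the lifted generator}

The Szeg\H{o} curve is the Jordan curve $\mathcal S=\{|\zeta|\le1:\ |\zeta e^{1-\zeta}|=1\}$. It carries the probability measure $\mathsf m=\frac1{2\pi}d\arg(\zeta e^{1-\zeta})$, which is the limit distribution of the zeros of $E_n(n\zeta)$ \cite{Sz}. Below, eigenvalues are counted with their multiplicities as zeros of $P_n$.

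\begin{theorem}\label{th:szego}
Let $K$ be given by \eqref{eq:gammakernel}. For large $n$, the operator $\bar\calA_n$ has exactly $n+1$ eigenvalues $s$ with $|s|>1$. The points $-Ts/n$ converge to $\mathcal S$ in the Hausdorff distance, and their empirical distribution converges weakly to $\mathsf m$. In particular, the proportion with $\Re s>0$ tends to $\frac12+\frac1{e\pi}$, and $\max\Re s\sim\zeta_*n/T$, where $\zeta_*=0.278\ldots$ solves $\zeta_*e^{1+\zeta_*}=1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, we have to locate the zeros of the monic polynomial $Z_n(\zeta)=\zeta^{n+1}P_n(-1/\zeta)$. Put
\[
F_n(\zeta):=\sum_{k=0}^n\omega_{n,k}\zeta^{-k}=\frac{n!}{(n\zeta)^n}E_n(n\zeta).
\]
For $|\zeta|\ge1$ we have $F_n(\zeta)=O(\sqrt n)$, and likewise $P_n(-1/\zeta)=1+O(n^{-1/2-h})$. For $0<|\zeta|\le1$, completing the exponential series and using $n!e^n/n^n=O(\sqrt n)$ gives $F_n(\zeta)=n!e^{n\zeta}/(n\zeta)^n+O(\sqrt n)$.

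Fix a small $\varepsilon>0$, and let $2\varepsilon\le|\zeta|\le1$ and $\Re\zeta\le1-\varepsilon$. By \eqref{eq:integral}, the quantity $\Gamma(-h)(n/T)^hD_n(-1/\zeta)$ equals
\[
\int_{y_0}^\infty F_n\Big(\frac\zeta v\Big)\frac{dy}{y^{1+h}}+O(1)=\frac{n!\,e^{n\zeta}}{(n\zeta)^n}\int_{y\ge y_0,\ v\ge|\zeta|}\big(ve^{\zeta(1/v-1)}\big)^n\frac{dy}{y^{1+h}}+O(\sqrt n),
\]
where $v=v(y)$. On $[|\zeta|,1]$, the function $\log v+(1/v-1)\Re\zeta$ has derivative at least $v-\Re\zeta\ge0$, and it vanishes at $1$. It is therefore at most $-\varepsilon(1-v)/2$. So the $n$th power in the last integral has modulus at most $\exp(-cne^{-y})$. It equals $1+o(1)$ for $y\ge\log n+\sqrt{\log n}$. As in Lemma \ref{lem:differences}, the integral is $(1+o(1))h^{-1}(\log n)^{-h}$. Uniformly on our region,
\[
P_n(-1/\zeta)=1+o(1)+\epsilon_n\zeta^{-1}(\zeta e^{1-\zeta})^{-n}(1+o(1)),
\]
where $\epsilon_n$ does not depend on $\zeta$ or $\varepsilon$, and $|\epsilon_n|=n^{-1/2-h+o(1)}$.

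It follows that $Z_n(\zeta)=\zeta^{n+1}(1+o(1))$ uniformly on closed subsets of the exterior of $\mathcal S$. In the interior, $Z_n(\zeta)=\epsilon_ne^{n(\zeta-1)}(1+o(1))$ locally uniformly; the maximum principle extends this to a neighbourhood of $0$. Thus all $n+1$ zeros approach $\mathcal S$, and they all correspond to $|s|>1$.

If $\mathsf m'$ is a weak limit of their empirical distributions, then $\int\log|\zeta-z|\,\mathsf m'(dz)$ equals $\log|\zeta|$ outside $\mathcal S$ and $\Re\zeta-1$ inside. Taking the Laplacian gives $\mathsf m'=\mathsf m$. As $\mathsf m$ has support $\mathcal S$, Hausdorff convergence follows. Finally, the leftmost point of $\mathcal S$ is $-\zeta_*$, and $\mathcal S$ meets the imaginary axis at $\pm i/e$, where $\arg(\zeta e^{1-\zeta})=\pm(\pi/2-1/e)$. This gives the last two claims.
\end{proof}

\begin{remark}
These eigenvalues are created by the approximation. The characteristic equation of the original kernel, $1+\beta\Gamma(1+h)(s+\lambda)^{-1-h}=0$, has no large roots.
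\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[\emph{the kernels simulated in \cite{GY}}]\label{ex:source}
The kernels $t^{0.3}$, $t^{1.1}$ and $t^{0.3}e^{-t}$ are of the form \eqref{eq:gammakernel}. For them, \eqref{eq:logasym} gives
\[
\|\bar\calA_n\|\ge\beta\,n!\,T^{-n}|d_{n,n}|-1=\exp\big((1+o(1))n\log n\big),
\]
whereas $M=\lceil en\rceil$ already ensures convergence. The simulations in \cite{GY} use $n=20$ and $M=50$. If $n$ is increased with the ratio $M/n=5/2$ kept fixed, Theorem \ref{th:gamma} shows that $J(\hat u_{n,M})\to-\infty$ and
\[
\|\hat u_{n,M}\|_\infty^{1/n}\to(2e/5)^{5/2}=1.23\ldots
\]
This is an asymptotic statement, and it makes no claim about the accuracy of the plots at $n=20$.
\end{example}

\begin{example}[\emph{Weierstrass kernel}]\label{ex:W}
For $0<h<1$, the kernel
\[
K(t)=\sum_{j\ge0}3^{-jh}\big(1+\cos(3^j\pi t/T)\big)
\]
is nonnegative and $h$-H\"older. Let $n=3^l$ and $k\ge1$. The $j$th term contributes $3^{-jh}\Re\big[(e^{i\pi3^{j-l}}-1)^k\big]$ to $d_{n,k}$. This equals $3^{-jh}(-2)^k$ for $j\ge l$, and has modulus at most $\pi3^{-jh}3^{j-l}$ for $j<l$. Hence
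\[
d_{n,k}=\frac{(-2)^kn^{-h}}{1-3^{-h}}+O(n^{-h}),
\]
and \eqref{eq:H} holds with $\theta=2$ along the powers of $3$. By Theorem \ref{th:exact}, the passage from blow-up to convergence takes place at
\[
M=2e\big(n-\sqrt{(1+2h)n\log n}\,\big)+O(\sqrt{n/\log n}).
\]
So neither main term in part 2 of Theorem \ref{th:upper} can be improved.
\end{example}

\begin{example}[\emph{smooth kernels}]
For $K(t)=e^{-\lambda t}$, $\lambda\ge0$, we have $|d_{n,k}|\le(\lambda T/n)^k$. By Lemma \ref{lem:basic}, the truncation error is $O(e^{-M})$ uniformly in $n$, so $\Theta(K)=0$. Now take any $\varepsilon\ne0$ and
\[
K(t)=e^{-\lambda t}+\varepsilon e^{-1/t}\sin(t^{-2}),\qquad K(0)=1.
\]
This kernel is infinitely differentiable on $[0,T]$ and analytic on $(0,T]$. Its continuation is unbounded near $0$ on every ray of small positive argument. Theorem \ref{th:dichotomy} gives $\Theta(K)=2e$.
\end{example}

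\end{document}
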